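# NOISE RANK AND RIGIDITY OF COMPOSABLE COARSE-TO-FINE MODELS WITH RANDOM COARSE EVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent classification shows that, under exact composition, a Lipschitz decoder attached to a regular deterministic coarse flow creates no lasting randomness after an initial choice. We study how far this extends when the coarse state solves a Euclidean stochastic differential equation with Lipschitz coefficients and $m$ Brownian motions. Under exact composition and a $W_2$-Lipschitz decoder, the generated states are independent given a Markov process of classes. Every continuous martingale of that process has instantaneous covariance of rank at most $m$. The bound covers all square-integrable martingales if the decoder is $W_p$-Lipschitz for some $p>2$. It fails for jumps at $p=2$: one Brownian motion can generate a compound Poisson process in any dimension. For fixed $m\ge1$, we obtain matching upper and lower bounds for approximating Brownian transitions in dimension $n>m$. Finally, for smooth coefficients satisfying Hörmander's condition, exact composition and a sufficiently small uniform recovery error force exact recovery on any prescribed ball, whatever the decoder's Lipschitz constant. In this setting we characterize the mean-square continuous targets that can be approximated, in finite-dimensional distributions, with vanishing recovery error.

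## 1 INTRODUCTION

A coarse-to-fine simulator advances a reduced state and samples the missing detail from a conditional generative model. Many physical systems are randomly forced, so such a simulator must keep producing randomness that affects its own future. It has two possible sources, the coarse solver and the decoder. We ask how much of this work the decoder can do.

Let $R:X\to C$ restrict fine states to coarse states, and let $G(c)$ be the law of the reconstruction from $c$. Anonymous (2026), cited below as SL, treats deterministic coarse evolution. We let the coarse state solve

$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t, \tag{1}$$

where $W$ is an $m$-dimensional Brownian motion. Writing $\Phi_t$ for the transition kernel of $Y$, one step of the fine model is

$$Q_t(u)=\int_C G(c)\,\Phi_t(Ru,dc),\qquad t>0. \tag{2}$$

As in SL, subdividing a step must leave its endpoint law unchanged from every initial state:

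$$Q_sQ_t=Q_{s+t},\qquad s,t>0. \tag{3}$$

This property is called exact composition.

For $m=0$, SL proves two complementary results. With a Lipschitz decoder, all dependence across time comes from one initial class label. If the Lipschitz constant may grow, this label can carry a rotating random direction while the coarse recovery error tends to zero. SL leaves random coarse evolution for a separate analysis, and asks which targets growing sensitivity can reach.

One might expect the first result to extend by conditioning on $W$. Section 3 shows that this is false. What survives is a count of noise directions. By Theorem 1, the class process cannot carry more than $m$ independent Brownian motions, regardless of the state dimensions or the amount of randomness used by the decoder. The case $m=0$ recovers the conditional independence in SL.

The count does not extend to jumps under SL's decoder assumption. Proposition 2 uses one Brownian motion and a decoder with $W_2$-Lipschitz constant one to generate infinitely many independent Poisson processes. The same construction approximates $n$-dimensional Brownian transitions at the optimal rate. If $A\ge\sqrt n$ bounds decoder sensitivity times a coarse speed constant, Theorem 3 shows that the best error has order $n/A$ for fixed $m$ with $1\le m<n$. The error is at least $\sqrt n/2$ when $m=0$, and is zero when $m\ge n$.

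The second result of SL does not survive noise that spreads to all coarse directions. For smooth coefficients satisfying Hörmander's condition, Theorem 4 gives a positive lower bound on the recovery error of any exactly composing decoder that is inexact somewhere in a given ball. The bound does not depend on decoder sensitivity. Corollary 5 then answers SL's approximation question for these coarse dynamics, in the sense of finite-dimensional distributions: the attainable mean-square continuous targets are exactly the deterministic lifts of the coarse process.

## 2 SETTING AND RELATION TO EARLIER WORK

Throughout, $X=\mathbb R^{d_f}$, $C=\mathbb R^d$, the restriction $R$ is linear, and $b,\sigma$ are globally Lipschitz. The decoder $G:C\to\mathcal P_2(X)$ satisfies

$$W_2(G(c),G(c'))\le L_G|c-c'| \tag{4}$$

for some finite $L_G$. Here $\mathcal P_p$ denotes laws with finite $p$th moment and $W_p$ their Wasserstein distance. These are the assumptions of SL's Proposition 6, with Eq. (1) in place of the coarse flow. Kernels act on functions to their right and on laws to their left.

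Put $P(u)=G(Ru)$ and $Q_0=P$. Let $S$ be the closure of the union of the supports of the laws $P(u)$. The rollout $(U_t)$ from $x$ is the Markov process with transitions $Q_t$. It is convenient to draw $U_0$ from $P(x)$. By part 1 of Theorem 1, this does not change any positive-time joint law.

**Related work.** The closest work is SL. We use its class labels, which go back to the decomposition of idempotent kernels (Blackwell, 1942), and its idea of estimating increments of prediction martingales. In SL those martingales are constant. Here they are not, and the problem is to bound their rank. The associated notion of dimension is the multiplicity of Davis and Varaiya (1974). Spitzer et al. (2026) bound the propagation of learning errors through $W_2$-Lipschitz cascades, whereas we ask which laws an architecture can represent.

When $R$ is onto, Eq. (3) gives $\Phi_tG=GQ_t$, a Markov intertwining (Rogers and Pitman, 1981). Carmona et al. (1998) intertwine squared Bessel processes of different dimensions. Pal and Shkolnikov (2013) relate intertwined diffusions to wave equations, and our example in Section 3 is of this kind. Links between diffusions and birth or birth–death processes are also known (Hudec, 2017; Miclo and Patie, 2018). Proposition 2 belongs to that family, but its link must also fix its own outputs and be $W_2$-Lipschitz. No nonconstant link from an interval to the integers has the latter property.

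Our rank bound uses the data-processing inequality for statistical experiments (Blackwell, 1953). The Gaussian obstruction behind it is an instance of the limits on sample amplification (Axelrod et al., 2022): $m$ observations with unknown variance cannot be converted exactly into $m+1$. Our contribution is to transfer this obstruction to every continuous martingale of the class process, without differentiability of $G$ or a manifold structure on the classes. Theorem 4 combines hypoelliptic smoothing (Hörmander, 1967) with the classical test-function argument for positive operators (Korovkin, 1953).

## 3 A RANK BOUND FOR THE TEMPORAL LAW

The class label at time $t$ is the probability measure $\Lambda_t=P(U_t)$. Let $\mathcal F_t$ be the completed $\sigma$-field generated by the labels up to time $t$. For a vector martingale $M$, write $\langle M\rangle$ for its predictable covariation matrix.

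**Theorem 1.** *Assume the setting of Section 2 and exact composition, and fix $x\in X$.*

1. *We have $P^2=P$ and $PQ_t=Q_tP=Q_t$. The label process $\Lambda$ is Markov, and for $0<t_1<\dots<t_n$,*
$$\operatorname{Law}(U_{t_1},\dots,U_{t_n}\mid\Lambda)=\bigotimes_{j=1}^n\Lambda_{t_j}.$$

2. *Every continuous $\mathbb R^k$-valued local martingale $M$ of $(\mathcal F_t)$ satisfies*
$$\boxed{\langle M\rangle_t=\int_0^t a_s\,ds,\qquad \operatorname{rank}a_s\le m\quad (ds\otimes\Pr\text{-almost everywhere}).}$$

3. *Suppose that $m=0$, or that $G$ is a Lipschitz map into $(\mathcal P_p(X),W_p)$ for some $p>2$. Then every square-integrable martingale of $(\mathcal F_t)$ is continuous, and hence obeys part 2.*

The proof is in Appendix A. When $m=0$, parts 2 and 3 make all square-integrable martingales constant. The initial label then determines every later label, and part 1 becomes SL's mixture of product laws.

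For any $m$, part 1 bounds $\mathbb E|U_{t+h}-U_t|^2$ below by the expected variance of $\Lambda_t$. A mean-square continuous rollout therefore has $\Lambda_t=\delta_{U_t}$, and the rank bound constrains the fine states themselves.

The reason for the bound is that the decoder is not told the step size. Over a short step $h$, its input is a fixed affine function of $W_h$, up to an error of order $h$. A Lipschitz decoder cannot magnify that error to the diffusive scale $\sqrt h$. Its output thus distinguishes a step $h$ from a step $2h$ no better, asymptotically, than $m$ Gaussian observations do. A Brownian increment of higher rank would distinguish them better.

**Conditioning on the coarse noise does not restore independence.** Let $X=C=\mathbb R^m\times\mathbb R^m$ with $m\ge1$, let $R=\mathrm{Id}$ and $dY_t=(0,dW_t)$, and set

$$G(x,y)=\tfrac12\delta_{(x+y,0)}+\tfrac12\delta_{(x-y,0)}. \tag{5}$$

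This decoder is Lipschitz in every $W_p$. By Gaussian symmetry, $Q_t(x,y)$ is the convolution of $G(x,y)$ with $\mathcal N(0,tI_m)\otimes\delta_0$. Since $G(x,0)=\delta_{(x,0)}$, composition is exact.

Started at the origin, the rollout on a grid has first block $\sum_{j\le k}s_j(W_{t_j}-W_{t_{j-1}})$, where the decoder chooses independent signs $s_j$. The initial label is constant. Given $W$, the first two states still have cross-covariance $W_{t_1}W_{t_1}^{\top}\ne0$. The example also attains rank $m$, in coordinates that the coarse equation leaves fixed.

## 4 JUMPS AND AN INTEGRABILITY BOUNDARY

The condition $p>2$ in Theorem 1 cannot be weakened to $p=2$.

**Proposition 2.** *Let $n\ge1$, $\theta>0$, $X=C=\mathbb R^n\times\mathbb R$ and $R=\mathrm{Id}$. Consider the coarse equation, driven by one Brownian motion,*

$$dx_t=0,\qquad dy_t=\frac{\sqrt{2n}}{\theta}\tanh\!\Big(\frac{y_t}{\theta\sqrt{2n}}\Big)dt+\sqrt{2n}\,dW_t. \tag{6}$$

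*There is an exactly composing decoder with $L_G=1$, $S=\mathbb R^n\times\{0\}$, and $P(u)=\delta_u$ on $S$. On $S$, the rollout is a compound Poisson process of rate $1/(2\theta^2)$. Its jumps have the law of $\theta\eta\xi$, where $\eta$ has density $e^{-|s|}/2$ and $\xi\sim\mathcal N(0,I_n)$ is independent of $\eta$. Its increment law $\Pi_t$ satisfies*

$$\sup_{t>0}W_2\big(\Pi_t,\mathcal N(0,tI_n)\big)\le\theta\sqrt{12n}. \tag{7}$$

Counting jumps in disjoint spherical shells gives infinitely many independent Poisson processes. Their compensated versions form martingales with predictable covariation of arbitrarily large rank.

**The cost of missing Brownian motions.** Small jumps can imitate the Brownian motions that Theorem 1 excludes. To measure how well, let $\pi$ select the first $n$ fine coordinates and define

$$\Delta=\sup_{u\in S}\ \sup_{0<t\le1}W_2\big(\pi_\#Q_t(u),\mathcal N(\pi u,tI_n)\big).$$

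This compares transitions from every reconstructed state, so matching single-time laws is not enough to make it small. With $Y^c$ denoting the solution started at $c$, put

$$e_t(c)=\|Y^c_t-c-\sigma(c)W_t\|_{L^2},\qquad B=\sup_{c}\ \sup_{0<t\le1}\frac{e_t(c)}t.$$

For $m=0$, $B$ is the coarse speed constant in SL's Eq. (3). Let $E_{m,n}(A)$ be the infimum of $\Delta$ over exactly composing models with $m$ Brownian motions, finite $B$, and $L_GB\le A$. The dimensions $d$ and $d_f\ge n$ are unrestricted.

**Theorem 3.** *There are constants $c_m>0$, depending only on $m$, such that for all $n\ge1$ and $A\ge\sqrt n$,*

$$
\begin{aligned}
&E_{0,n}(A)\ge\sqrt n/2,\\
&c_m\frac nA\le E_{m,n}(A)\le5\frac nA &&(1\le m<n),\\
&E_{m,n}(A)=0 &&(m\ge n).
\end{aligned}
$$

One Brownian motion therefore suffices for approximation. Any fixed number below $n$ improves only the constant. Appendix B proves both results of this section.

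## 5 COARSE RECOVERY UNDER HYPOELLIPTIC NOISE

We measure recovery error as in SL:

$$\varepsilon(G)=\sup_{c\in C}\Big(\int|Ru-c|^2\,G(c,du)\Big)^{1/2}.$$

Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. We use the parabolic Hörmander condition.

**(H)** The coefficients $b,\sigma$ are smooth, with bounded derivatives of every positive order. With $\sigma_0=b-\frac12\sum_i(D\sigma_i)\sigma_i$, the fields $\sigma_1,\dots,\sigma_m$ and the iterated Lie brackets of $\sigma_0,\dots,\sigma_m$ span $\mathbb R^d$ at every point.

The noise may be arbitrarily weak. It may also be driven by a single Brownian motion, as in a chain of integrators.

**Theorem 4.** *Assume (H). For each $r>0$ there is $\varepsilon_0>0$, depending only on $b,\sigma,r$, such that every exactly composing Lipschitz decoder with $\varepsilon(G)\le\varepsilon_0$ satisfies*

$$R_\#G(c)=\delta_c\qquad(|c|\le r).$$

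*For such a decoder and every grid $0<t_1<\dots<t_n\le T$, with $Y_0=Rx$,*

$$d_{\mathrm{TV}}\Big(\operatorname{Law}_x(U_{t_1},\dots,U_{t_n}),\ \mathbb E\bigotimes_jG(Y_{t_j})\Big)\le\Pr\Big(\sup_{t\le T}|Y_t|>r\Big). \tag{8}$$

For deterministic flows, SL's Theorem 5 controls the distance to independent reconstruction through the product $L_G\varepsilon$. Under (H), the constant $L_G$ disappears from the estimate. This determines the possible limits.

**Corollary 5.** *Assume (H), let $R$ be onto, fix $x\in X$, and start $Y$ at $Rx$. For a mean-square continuous $X$-valued process $(Z_t)_{t>0}$, the following are equivalent.*

1. *There are exactly composing Lipschitz decoders $G_j$, with $\varepsilon(G_j)\to0$ and unrestricted Lipschitz constants, whose rollouts from $x$ converge to $Z$ in finite-dimensional distributions at positive times.*
2. *There is a Borel map $g:C\to X$ with $Rg=\mathrm{Id}$ such that $Z$ and $(g(Y_t))_{t>0}$ have the same finite-dimensional distributions.*

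**Adding noise to the rotation example.** SL's Proposition 9 uses a rotating coarse flow and decoders with arbitrarily small positive recovery error. With isotropic noise, no finite positive error is possible.

**Proposition 6.** *Let $dY_t=\Omega Y_t\,dt+\sqrt\kappa\,dW_t$, where $\Omega^\top=-\Omega$, $m=d$ and $\kappa>0$. Every exactly composing Lipschitz decoder with $\varepsilon(G)<\infty$ has $\varepsilon(G)=0$.*

Appendix C proves these three statements. Finiteness is needed in Proposition 6, because the decoder in Eq. (5) also composes exactly when both coarse blocks are independent Brownian motions. The spanning condition cannot be omitted from Theorem 4: append to SL's rotation model one Brownian coordinate that the decoder copies.

## 6 CONCLUSION AND LIMITATIONS

With diffusive coarse evolution and exact composition, a Lipschitz decoder can create lasting randomness, but cannot raise its Brownian rank above that of the coarse noise. At the integrability boundary $p=2$, it can add jumps that approximate the missing Brownian motions at the optimal rate. Under (H), greater sensitivity cannot preserve fine-scale memory as the recovery error vanishes.

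Our statements concern time-independent decoders and exact composition. Theorem 3 treats Brownian targets, and we do not determine how $c_m$ depends on $m$. The threshold in Theorem 4 is not explicit and may shrink as the noise weakens or the ball grows. Corollary 5 does not settle SL's question for deterministic coarse flows. We report no experiments.

## A PROOF OF THE RANK BOUND

**Conventions and standard estimates.** Fix a horizon $T$. The symbol $\lesssim$ hides constants that may depend on the model, the initial state, $T$, and fixed test functions, but not on the times being compared. For $p\ge2$ and $s,t\le T$, the usual estimates for Lipschitz stochastic equations (Kunita, 1990) give

$$\|Y_t^c-Y_t^{c'}\|_{L^p}\lesssim|c-c'|,\qquad \|Y_t^c-Y_s^c\|_{L^p}\lesssim(1+|c|)|t-s|^{1/2}.$$

The second estimate and the Itô isometry give $e_t(c)\lesssim(1+|c|)t$. Averaging Eq. (4) over these couplings yields

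$$
\begin{gathered}
W_2(Q_t(u),Q_t(u'))\lesssim|u-u'|,\qquad \int|v|^2Q_t(u,dv)\lesssim1+|u|^2,\\
W_2(Q_t(u),Q_s(u))\lesssim(1+|u|)|t-s|^{1/2},
\end{gathered}\tag{9}
$$

including at time zero. For a $W_p$-Lipschitz decoder, the corresponding bounds hold for $W_p$ and $p$th moments. For $m=0$, the time exponent $1/2$ becomes $1$.

We use two classical martingale facts (Dellacherie and Meyer, 1982; Kallenberg, 2021).

- A square-integrable martingale started at zero has an orthogonal decomposition $N=N^c+N^d$. Here $N^c$ is continuous, and $N^d$ is orthogonal to all continuous square-integrable martingales and is an $L^2$ limit of martingales of integrable variation.
- If $\langle N^c\rangle=\int a_s\,ds$, then $N^c=\int a_s^{1/2}d\beta_s$ for a Brownian motion $\beta$ on an extension of the filtered space.

The next lemma expresses the decoder's ignorance of the step size. Set $\tau_k=d_{\mathrm{TV}}(\mathcal N(0,I_k),\mathcal N(0,2I_k))$, with $\tau_0=0$.

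**Lemma 7.** *We have $\tau_k<\tau_{k+1}<1$ for all $k\ge0$. For every Lipschitz $\psi:X\to[0,1]$, $u\in X$ and $h>0$,*

$$Q_{2h}\psi(u)-Q_h\psi(u)\le\tau_m+L_G\operatorname{Lip}(\psi)\big(e_h(Ru)+e_{2h}(Ru)\big).$$

*Proof.* Let $\rho_k$ be the likelihood ratio of the second Gaussian law to the first, evaluated under the first. Then $\tau_k=\mathbb E(\rho_k-1)_+$. We can write $\rho_{k+1}=\rho_k\rho'$, where $\rho'$ is independent of $\rho_k$, has mean one, and has support $[2^{-1/2},\infty)$. On the event $\{\rho_k<\sqrt2\}$, which has positive probability, both signs of $\rho_k\rho'-1$ are conditionally possible. Conditional Jensen's inequality is strict there, so $\tau_{k+1}>\tau_k$. Equivalent laws have total variation distance below one.

Put $c=Ru$. The function $G\psi$ has values in $[0,1]$ and Lipschitz constant at most $L_G\operatorname{Lip}(\psi)$. Hence

$$\big|Q_t\psi(u)-\mathbb E\,G\psi(c+\sigma(c)W_t)\big|\le L_G\operatorname{Lip}(\psi)e_t(c).$$

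The laws of $W_h$ and $W_{2h}$ have total variation distance $\tau_m$, which completes the proof. □

We now prove Theorem 1.

**Step 1: labels and conditional independence.** For bounded Lipschitz $f$, let $h\downarrow0$ in $Q_hQ_tf=Q_tQ_hf=Q_{t+h}f$. Equation (9) and bounded convergence give $PQ_t=Q_tP=Q_t$. Letting $t\downarrow0$ gives $P^2=P$.

Suppose $\nu P=\nu$. Draw $U\sim\nu$ and then $V\sim P(U)$. For $g=Pf$, the identity $Pg=g$ gives

$$\mathbb E(g(V)-g(U))^2=\nu P(g^2)-2\nu(g\,Pg)+\nu(g^2)=0.$$

A countable measure-determining family of functions $f$ shows that $P(V)=P(U)$ almost surely. Thus each law $Q_t(u)$, $t\ge0$, is concentrated on

$$S_0=\{u\in S: P(v)=P(u)\text{ for }P(u)\text{-almost every }v\}.$$

Call a bounded Borel function of $P(u)$ a *class function*. For bounded Borel $f$, the function $Q_tf=PQ_tf$ is a class function. If $g$ is a class function, then $P(fg)=(Pf)g$ on $S_0$, and therefore $Q_t(fg)=Q_t((Pf)g)$.

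Apply this identity at each position in the iterated kernel formula for a joint expectation. For bounded Borel $f_j$ and class functions $g_j$, it gives

$$\mathbb E\prod_j(f_jg_j)(U_{t_j})=\mathbb E\prod_j\big((Pf_j)g_j\big)(U_{t_j}).$$

We may insert any further times, including zero, with $f_j=1$. This proves the product formula given the whole label process. Given the past of $U$ up to $s$, the law of $U_t$ is $\Lambda_sQ_{t-s}$. Hence $\Lambda$ is Markov, and part 1 follows.

**Step 2: a dense family of Lipschitz martingales.** Consider products $\prod_{j=0}^ng_j(U_{t_j})$, where $0=t_0<\dots<t_n=T$ and the $g_j$ are Lipschitz class functions. They are closed under multiplication and generate $\mathcal F_T$, so their span is dense in $L^2(\mathcal F_T)$.

Set $f_n=g_n$ and $f_j=g_jQ_{t_{j+1}-t_j}f_{j+1}$. These are again Lipschitz class functions. The product telescopes as

$$f_0(U_0)+\sum_{j=1}^n\zeta_j\big[f_j(U_{t_j})-Q_{t_j-t_{j-1}}f_j(U_{t_{j-1}})\big],\qquad \zeta_j=\prod_{i<j}g_i(U_{t_i}).$$

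Within each bracket, replace $f_j$ by $f_j^\delta=\delta^{-1}\int_0^\delta Q_rf_j\,dr$. As $\delta\downarrow0$, these functions converge boundedly to $Pf_j$, which equals $f_j$ on $S_0$. The summands therefore converge in $L^2$.

The martingale of the modified $j$th summand vanishes before $t_{j-1}$ and is constant after $t_j$. In between, it equals

$$\zeta_j\big[Q_{t_j-s}f_j^\delta(U_s)-Q_{t_j-t_{j-1}}f_j^\delta(U_{t_{j-1}})\big].$$

The function $Q_tf_j^\delta(u)=\delta^{-1}\int_t^{t+\delta}Q_rf_j(u)\,dr$ is jointly Lipschitz on $[0,T]\times X$.

Call finite linear combinations of these martingales, with coefficients in $\mathbb R^k$, *elementary*. They are dense among square-integrable martingales on $[0,T]$ started at zero. For each elementary $N$, there is a finite partition of $[0,T]$ on whose intervals

$$N_s=F(s,U_s). \tag{10}$$

The random function $F$ is determined by the labels up to the left endpoint of the interval. It is jointly Lipschitz with a deterministic constant, and each $F(s,\cdot)$ is a class function.

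**Step 3: increments and absolute continuity.** Let $s$ and $s+h$ lie in one such interval. Condition on the past of $U$, with $U_s=u\in S_0$, and optimally couple $V\sim Q_h(u)$ and $V'\sim P(u)$. Since $F(s,V')=F(s,u)$, we have

$$|F(s+h,V)-F(s,u)|\lesssim h+|V-V'|.$$

Consequently, for $\Gamma\in\mathcal F_s$,

$$\mathbb E\big[1_\Gamma|N_{s+h}-N_s|^2\big]\lesssim h\,\mathbb E\big[1_\Gamma(1+|U_s|^2)\big]. \tag{11}$$

By density, $s\mapsto\mathbb E[\zeta\mid\mathcal F_s]$ is $L^2$-continuous for every $\zeta\in L^2(\mathcal F_T)$. The completed filtration is thus right-continuous, and we take càdlàg versions of all martingales.

For a $W_p$-Lipschitz decoder, the same coupling gives $\mathbb E|N_{s+h}-N_s|^p\lesssim h^{p/2}$. For $m=0$, it gives $\mathbb E|N_{s+h}-N_s|^2\lesssim h^2$. Under either hypothesis of part 3, Kolmogorov's criterion makes elementary martingales continuous. Density and Doob's inequality prove part 3.

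Return to the general case. For predictable sets $H$, define $\mu(H)=\mathbb E\int_0^T1_H\,d\operatorname{tr}\langle N^c\rangle$. The laws $Q_s(x)$, $s\le T$, form a $W_2$-compact set, so the variables $|U_s|^2$ are uniformly integrable. For each $\gamma>0$, Eq. (11) therefore provides a constant $K_\gamma$ with

$$\mu(H)\le K_\gamma\,(ds\otimes\Pr)(H)+\gamma$$

for finite unions of predictable rectangles. To see this, write the union on a common time partition and sum Eq. (11).

The inequality extends to all predictable sets by the monotone class theorem. Hence $\mu\ll ds\otimes\Pr$. A predictable increasing process started at zero is determined by its measure on predictable sets. It follows that $\langle N^c\rangle=\int a_s\,ds$ for a predictable positive semidefinite $a$.

**Step 4: Gaussian increments at typical times.** Write $N^c=\int a_s^{1/2}d\beta_s$ and put

$$r_h(s)=\mathbb E\big|N_{s+h}-N_s-a_s^{1/2}(\beta_{s+h}-\beta_s)\big|.$$

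We claim that

$$\int_0^{T-h}r_h(s)\,ds=o(\sqrt h). \tag{12}$$

For the continuous part, the Itô isometry expresses the integrated squared error as

$$\int_0^h\int_0^{T-h}\mathbb E\|a_{s+r}^{1/2}-a_s^{1/2}\|_{\mathrm{HS}}^2\,ds\,dr.$$

This is $o(h)$ by continuity of translations in $L^2$.

For the other part, write $N^d=V+D$, where $V$ has integrable variation and $\|D_T\|_{L^2}\le\gamma$. The integrated expected increment of $V$ is at most $h$ times its expected total variation. That of $D$ is at most $\gamma\sqrt{Th}$, by orthogonality of increments and Cauchy–Schwarz. Since $\gamma$ is arbitrary, Eq. (12) follows.

**Step 5: comparing two step sizes.** Fix a Lipschitz $\chi:\mathbb R^k\to[0,1]$, and define

$$J_s=\int\chi\,d\mathcal N(0,2a_s)-\int\chi\,d\mathcal N(0,a_s),\qquad \Gamma_s=\{J_s>\tau_m\}\in\mathcal F_s.$$

Suppose $[s,s+2h]$ lies in one interval of Eq. (10). Conditionally on the past of $U$ up to $s$, apply Lemma 7 to

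$$\psi(v)=\chi\big((F(s,v)-N_s)/\sqrt h\big).$$

Its Lipschitz constant is $O(h^{-1/2})$. Changing the time argument of $F$ to $s+h$ or $s+2h$ changes $\psi$ by $O(\sqrt h)$. Using $e_t(c)\lesssim(1+|c|)t$ and the moment bound, we obtain

$$\mathbb E\Big[1_{\Gamma_s}\Big\{\chi\Big(\frac{N_{s+2h}-N_s}{\sqrt h}\Big)-\chi\Big(\frac{N_{s+h}-N_s}{\sqrt h}\Big)\Big\}\Big]\le\tau_m\Pr(\Gamma_s)+O(\sqrt h).$$

Replace both increments by their Gaussian approximations from Step 4. Future increments of $\beta$ are independent of $\mathcal F_s$, so

$$\mathbb E(J_s-\tau_m)_+\lesssim\sqrt h+\frac{r_h(s)+r_{2h}(s)}{\sqrt h}.$$

Integrating in $s$ and letting $h\downarrow0$ shows that $J_s\le\tau_m$ almost everywhere.

Now let $\chi$ range over a countable family of Lipschitz functions dense in $C_c(\mathbb R^k;[0,1])$. The supremum of the corresponding $J_s$ is

$$d_{\mathrm{TV}}(\mathcal N(0,a_s),\mathcal N(0,2a_s))=\tau_{\operatorname{rank}a_s}.$$

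Strict monotonicity in Lemma 7 gives $\operatorname{rank}a_s\le m$ almost everywhere.

**Step 6: arbitrary continuous martingales.** After subtracting its initial value and stopping, we may assume that $M$ is square-integrable and starts at zero. Choose elementary martingales $N^{(j)}\to M$ in $L^2$. Their continuous parts also converge to $M$, because taking the continuous part is an orthogonal projection.

By the Kunita–Watanabe inequality, the covariations of these continuous parts converge to $\langle M\rangle$ in expected total variation. Thus $\langle M\rangle$ is absolutely continuous, and the densities converge in $L^1(ds\otimes\Pr)$. A subsequence converges almost everywhere. Matrices of rank at most $m$ form a closed set, which proves part 2. □

## B THE JUMP CONSTRUCTION AND ITS OPTIMALITY

### B.1 Proof of Proposition 2

**The decoder.** Use the coordinate $z=y/(\theta\sqrt{2n})$. Equation (6) becomes

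$$dz_t=\theta^{-2}\tanh z_t\,dt+\theta^{-1}dW_t,$$

a time change of the diffusion familiar from the filter of Beneš (1981). For $j\ge1$, set

$$\omega_j=(j-\tfrac12)\pi,\qquad p_j(z)=\frac{z^2}{z^2+\omega_j^2}.$$

We use the classical identities $\cosh z=\prod_j(1+z^2/\omega_j^2)$ and $\sum_j\omega_j^{-2}=1/2$.

Take independent uniform signs $s_j$, uniform variables $v_j$ on $(0,1)$, and vectors $\xi_j\sim\mathcal N(0,I_n)$. Define

$$\eta_j(p)=s_j\int_0^p1_{\{v_j<r\}}\frac{dr}r=s_j\big(\log(p/v_j)\big)_+.$$

This variable is nonzero with probability $p$. Given that it is nonzero, it has density $e^{-|s|}/2$. Set

$$G(x,y)=\operatorname{Law}\Big(x+\theta\sum_j\eta_j(p_j(z))\,\xi_j,\ 0\Big).$$

Since $\sum_jp_j(z)<\infty$, the sum almost surely has finitely many nonzero terms, and it has a finite second moment. Also $G(x,0)=\delta_{(x,0)}$, which identifies $S$ and $P|_S$.

**The Lipschitz bound.** Minkowski's inequality gives, for $p'\le p$,

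$$\|\eta_j(p)-\eta_j(p')\|_{L^2}\le\int_{p'}^pr^{-1/2}dr=2(\sqrt p-\sqrt{p'}).$$

The function $\sqrt{p_j(z)}$ is $\omega_j^{-1}$-Lipschitz. Couple two inputs using the same random variables. The summands are independent and centered, so

$$
\begin{aligned}
W_2^2(G(x,y),G(x',y'))&\le|x-x'|^2+4n\theta^2|z-z'|^2\sum_j\omega_j^{-2}\\
&=|x-x'|^2+|y-y'|^2.
\end{aligned}
$$

**Exact composition.** Fix $q\in\mathbb R^n$, and let $w=\mathbb Ee^{i\theta\eta\,q\cdot\xi}=\mathbb Ee^{-\theta^2\eta^2|q|^2/2}\in(0,1]$. The characteristic function at $q$ of the decoder's displacement is

$$f(z)=\prod_j\big(1-p_j(z)+p_j(z)w\big)=\frac{\cosh(z\sqrt w)}{\cosh z}.$$

This function and its first two derivatives are bounded, and

$$f''+2\tanh z\,f'=\frac{(f\cosh z)''}{\cosh z}-f=(w-1)f.$$

Itô's formula gives $\mathbb Ef(z_t)=f(z_0)\exp\{t(w-1)/(2\theta^2)\}$. The exponential is the characteristic function of $\Pi_t$. Therefore, from every input,

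$$Q_t(x,y)=G(x,y)*(\Pi_t\otimes\delta_0).$$

All outputs lie in $S$, where $G$ is the point mass at its input. Equation (3) now follows from $\Pi_s*\Pi_t=\Pi_{s+t}$.

**Distance to Brownian transitions.** Conditional on the number of jumps and their factors $\eta_i$, the increment is Gaussian with covariance $V_tI_n$, where $V_t=\theta^2\sum_i\eta_i^2$. Since $\mathbb E\eta^2=2$ and $\mathbb E\eta^4=24$, we have $\mathbb EV_t=t$ and $\operatorname{Var}V_t=12\theta^2t$. Coupling $\sqrt{V_t}\,\xi$ with $\sqrt t\,\xi$ gives squared cost

$$n\,\mathbb E(\sqrt{V_t}-\sqrt t)^2\le\frac{n\operatorname{Var}V_t}{t}=12n\theta^2.$$

This proves Eq. (7). □

### B.2 Proof of Theorem 3

**Upper bounds.** If $m\ge n$, use Brownian motion on $X=C=\mathbb R^n$ with $G(c)=\delta_c$. Then $B=\Delta=0$.

If $1\le m<n$, use Proposition 2 with $\theta=\sqrt{2n}/A$, leaving the extra Brownian motions unused. The diffusion coefficient is constant and the drift is bounded by $A$, so $L_GB\le A$. Equation (7) gives $\Delta\le\sqrt{24}\,n/A$.

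**Lower bound for $1\le m<n$.** There are constants $K_m,\gamma_m>0$ such that every $n>m$ admits a function $\chi_n:\mathbb R^n\to[0,1]$ with

$$\operatorname{Lip}(\chi_n)\le\frac{K_m}{\sqrt n},\qquad \int\chi_n\,d\mathcal N(0,2I_n)-\int\chi_n\,d\mathcal N(0,I_n)\ge\tau_m+\gamma_m.$$

For large $n$, let $\chi_n(v)$ rise linearly from zero to one as $|v|/\sqrt n$ goes from $1.1$ to $1.3$. By the law of large numbers, the difference of integrals tends to $1>\tau_m$. For the finitely many remaining $n$, use $\tau_n>\tau_m$ and approximate an optimal test by a Lipschitz function.

Fix $u\in S$ and $h\le1/2$. Apply Lemma 7 to $\psi(v)=\chi_n((\pi v-\pi u)/\sqrt h)$. Replacing each projected transition by its Brownian counterpart costs at most $K_m\Delta/\sqrt{nh}$. Hence

$$\tau_m+\gamma_m\le\tau_m+\frac{K_m}{\sqrt{nh}}\,(3Ah+2\Delta).$$

With $\lambda=\min(1,\gamma_m/K_m)$, this gives $2\Delta\ge\lambda\sqrt{nh}-3Ah$. Choose $\sqrt h=\lambda\sqrt n/(6A)\le1/6$. Then $\Delta\ge\lambda^2n/(24A)$.

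**Lower bound for $m=0$.** Start from $x\in S_0$, so that $\Lambda_0$ is constant. By Theorem 1, $\Lambda_1$ is constant too, and so is $Q_1(U_1)=\Lambda_1Q_1$. Let $v$ be the mean of its projection under $\pi$. Since $U_1\in S$, the definition of $\Delta$ gives $|\pi U_1-v|\le\Delta$ almost surely. Therefore

$$\sqrt n\le W_2\big(\delta_v,\mathcal N(\pi x,I_n)\big)\le W_2\big(\delta_v,\pi_\#Q_1(x)\big)+\Delta\le2\Delta.\qquad\square$$

## C PROOFS OF THE RECOVERY RESULTS

Let $K(c)=R_\#G(c)$ be the law of the recovered coarse state, and abbreviate $\varepsilon=\varepsilon(G)$. If $\varepsilon<\infty$, every coarse state is within $\varepsilon$ of the linear space $R(X)$, so $R$ is onto. Applying $PQ_t=Q_t$ to $f\circ R$ gives

$$K\Phi_tKf=\Phi_tKf. \tag{13}$$

The moment bounds allow any continuous $f$ of at most quadratic growth. For Lipschitz $f$, the function $Kf-f$ is continuous and

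$$\|Kf-f\|_\infty\le\varepsilon\operatorname{Lip}(f). \tag{14}$$

We use three standard consequences of (H).

- For $t>0$, the law $\Phi_t(c)$ has a Lebesgue density (Nualart, 2006, Section 2.3).
- If $f$ is smooth with bounded derivatives of all positive orders, then $\Phi_tf\to f$ in $C^2$ on compact sets as $t\downarrow0$. This follows from the moment estimates for derivatives of the stochastic flow (Kunita, 1990).
- For bounded continuous $f$, the function $\Phi_tf$ solves the backward equation in distributions, and is therefore smooth for $t>0$ (Hörmander, 1967). By the closed graph theorem, for each closed ball $D$,
$$\|\Phi_tf\|_{C^2(D)}\le C_{t,D}\|f\|_\infty. \tag{15}$$

### C.1 Proof of Theorem 4

For each $|c|\le r$, we construct a function $g$ with $Kg=g$ and a unique global minimum at $c$. The equality $\int g\,dK(c)=g(c)$ then forces $K(c)=\delta_c$.

**Step 1: reference functions.** Let $v(y)=\sqrt{1+|y|^2}$, let $\iota(y)=y$, and put $\rho=r/\sqrt{1+r^2}<1$. For $|c|\le r$, define $f_c=v-\nabla v(c)\cdot\iota$. Then

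$$f_c(c)=1/v(c)\le1,\qquad f_c\ge(1-\rho)v.$$

Choose $r'>r$ with $(1-\rho)r'\ge4$, and let $D$ be the closed ball of radius $r'$. On $D$, the Hessian of $f_c$ is at least $(1+r'^2)^{-3/2}I$.

**Step 2: nearby functions fixed by $K$.** Set $\hat v=\Phi_tKv$ and $\hat\iota=\Phi_tK\iota$. Both are fixed by $K$, by Eq. (13). For $f$ equal to $v$ or a coordinate of $\iota$, write

$$\Phi_tKf-f=(\Phi_tf-f)+\Phi_t(Kf-f).$$

The first term tends to zero in $C^2(D)$ and is $O(\sqrt t)\,v$ on all of $C$. By Eqs. (14) and (15), the second has supremum norm at most $\varepsilon$ and $C^2(D)$ norm at most $C_{t,D}\varepsilon$.

Given $\gamma>0$, we can thus choose first $t$ and then $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies

$$\|\hat v-v\|_{C^2(D)}+\|\hat\iota-\iota\|_{C^2(D)}\le\gamma,\qquad |\hat v-v|+|\hat\iota-\iota|\le\gamma v\ \text{ on }C.$$

These choices do not involve the decoder.

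**Step 3: placing the minimum at $c$.** For small $\gamma$, the Jacobian of $\hat\iota$ at $c$ is invertible. Choose $p\in\mathbb R^d$ so that $g=\hat v-p\cdot\hat\iota$ has $\nabla g(c)=0$. Then $p=\nabla v(c)+O(\gamma)$. Uniformly for $|c|\le r$, the difference $g-f_c$ is $O(\gamma)$ in $C^2(D)$ and $O(\gamma)v$ on $C$.

Fix $\gamma$ sufficiently small in terms of $r$ and $d$. Then $g$ is strictly convex on $D$ and $g(c)<2$. Outside $D$ we have $g\ge(1-\rho)v/2>2$. Thus $c$ is the unique global minimum, and $K(c)=\delta_c$.

**Step 4: the joint law.** Generate a coarse path $Y$ and conditionally independent reconstructions with laws $G(Y_{t_j})$. Whenever $|Y_{t_j}|\le r$, restricting the reconstruction returns $Y_{t_j}$. The rollout can then use the same next coarse state and reconstruction. This coupling fails only if the coarse path leaves the ball, which proves Eq. (8). □

### C.2 Proof of Corollary 5

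Assume statement 1. Theorem 4 gives radii $r_j\to\infty$ such that, for large $j$, the decoder $G_j$ recovers all inputs of norm at most $r_j$ exactly.

The kernels $G_j$ form a bounded sequence in the dual of the separable space $L^1(C;C_0(X))$. Along a subsequence, they converge weak-$*$ to a kernel $G_\infty$ of sub-probability measures.

Suppose $\varphi\in C_c(C)$ and $f\in C_c(X)$ are nonnegative, with $\operatorname{supp}\varphi$ disjoint from $R(\operatorname{supp}f)$. Then $\int\varphi\,G_jf\,dc=0$ for large $j$, and the same holds in the limit. Countably many such products cover the complement of $\{(c,u):Ru=c\}$. Hence $G_\infty(c)$ is concentrated on $R^{-1}(c)$ for almost every $c$.

Fix distinct positive times and $f_1,\dots,f_n\in C_0(X)$. The functions $\prod_iG_jf_i(c_i)$ are uniformly bounded and converge when integrated against tensor products of $L^1$ functions. They therefore converge weak-$*$ in $L^\infty(C^n)$. Since $(Y_{t_1},\dots,Y_{t_n})$ has a density, Eq. (8) gives

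$$\mathbb E\prod_if_i(Z_{t_i})=\mathbb E\prod_iG_\infty f_i(Y_{t_i}).$$

The case $n=1$ shows that $G_\infty(Y_t)$ has mass one almost surely. Thus $Z$ has the finite-dimensional laws of conditionally independent draws from $G_\infty(Y_t)$. In particular, for $f\in C_0(X)$,

$$\mathbb E\big(f(Z_{t+h})-f(Z_t)\big)^2\ge\mathbb E\operatorname{Var}_{G_\infty(Y_t)}f.$$

The left side tends to zero as $h\downarrow0$. Using a countable dense family of functions $f$, we conclude that $G_\infty(Y_t)$ is almost surely a point mass, for each $t>0$.

Let $J$ be a linear right inverse of $R$. On the Borel set where $G_\infty(c)$ is a unit point mass in $R^{-1}(c)$, define $g(c)$ to be that point. Elsewhere set $g(c)=Jc$. This proves statement 2.

Conversely, assume statement 2. The Borel map $g-J$ takes values in $\ker R$. It is therefore the Lebesgue-almost-everywhere limit of Lipschitz maps $k_j:C\to\ker R$. The decoders $G_j(c)=\delta_{Jc+k_j(c)}$ have zero recovery error, and they compose exactly because $\Phi_t$ is a semigroup. Their rollouts can be realized as $JY_t+k_j(Y_t)$. Since $Y_t$ has a density, these converge almost surely to $g(Y_t)$ at each positive time. □

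### C.3 Proof of Proposition 6

Let $O_t=e^{t\Omega}$, so that $\Phi_t(c)=\mathcal N(O_tc,\kappa tI_d)$. Differentiating the Gaussian density gives $\operatorname{Lip}(\Phi_tf)\le\|f\|_\infty/\sqrt{\kappa t}$. By Eq. (14), every bounded continuous $f$ satisfies

$$\|(K-I)\Phi_tf\|_\infty\longrightarrow0\qquad(t\to\infty). \tag{16}$$

The mean displacement $w=K\iota-\iota$ is bounded by $\varepsilon$. We have $\Phi_tK\iota=O_t\iota+\Phi_tw$, so Eq. (13) gives

$$O_tw+(K-I)\Phi_tw=0.$$

Since $O_t$ is orthogonal, Eq. (16) forces $w=0$.

Now let $q(c)=|c|^2$. Because $w=0$, we have $Kq=q+e$, where $e(c)=\int|y-c|^2K(c,dy)\le\varepsilon^2$. Hence $\Phi_tKq=q+d\kappa t+\Phi_te$, and Eq. (13) gives

$$e+(K-I)\Phi_te=0.$$

Equation (16) yields $e=0$. Recovery is therefore exact at every coarse state. □
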